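# A short proof of concavity for joint network pricing and resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem that makes the network pricing model of Bertsimas and de Boer a convex optimization problem. Suppose that demand is multiplicative with log-concave or lognormal noise, that expected demand falls to zero over a bounded price range, and that riskless revenue is strictly concave in price. Then the optimal expected revenue of a product is concave in its production level, and its optimal price is non-increasing. We bound expected sales by a tangent power function and apply the arithmetic-geometric mean inequality, which proves concavity and uniqueness of the optimal price at once. We also derive the deterministic bounds for the multi-period model directly, without the assumption that expected demand is convex.

## 1 Introduction

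We consider a firm that divides limited resources among several products and sets their prices before demand is known. Expected revenue need not be jointly concave in these decisions. The central structural result of Bertsimas and de Boer (2002), their Theorem 2, is that under suitable assumptions it becomes concave once the prices are optimized out. For its proof they refer to Young (1978), and for the uniqueness of the optimal price to Zabel (1970). We prove both facts from first principles, under the hypotheses of that theorem.

### 1.1 Literature review

*Newsvendor problem*

The analysis goes back to Zabel (1970) and Young (1978) and is surveyed by Petruzzi and Dada (1999). The closest later work is by Song, Ray and Boyaci (2009), who treat multiplicative demand with lost sales, and by Kocabiyikoglu and Popescu (2011), who obtain concavity and monotonicity from conditions on the elasticity of the lost-sales rate. Lu and Simchi-Levi (2013) use log-concavity to show that profit is unimodal. Our description of these papers rests on abstracts, secondary accounts and recollection.

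The shortest argument we know along these lines tracks the optimal price as the production level $x$ varies. One first shows that this price is unique. One then shows from the first-order condition that the price and the stock-out probability both fall as $x$ grows. Finally, the envelope theorem identifies their product with marginal revenue.

*Log-concavity*

Our two lemmas are known, and we include their brief proofs. Preservation of log-concavity under integration is classical (Prékopa, 1973; Bagnoli and Bergstrom, 2005). The log-log version is reviewed by Agrawal, Diamond and Boyd (2018), together with its preservation under partial maximization. Tangent power functions are a standard tool of geometric programming (Duffin, Peterson and Zener, 1967). Our comparison of prices is the usual decreasing-differences argument (Topkis, 1978).

*Dynamic pricing*

Gallego and van Ryzin (1997) bound the revenue of dynamic policies by a deterministic program when demand is Poisson. Theorem 7 of Bertsimas and de Boer (2002) does so for multiplicative demand with convex expected demand functions. Their proof shows that the perfect-foresight value is concave in the noise, by averaging two price vectors. Our proof also averages prices, with different weights.

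### 1.2 Contributions and outline

Our contribution is the proof of Theorem 1. It examines a single stationary price at a single production level, and obtains from it one inequality valid for all prices and production levels. Concavity and uniqueness can be read off this inequality. The concavity proof thus needs no prior uniqueness theorem, no monotonicity or differentiability of the optimal price, no envelope theorem and no second derivatives. We have not seen this argument elsewhere.

Section 2 states the model and proves the theorem. Section 3 gives the multi-period bounds, which follow from Jensen's inequality applied to one product at a time. Section 4 concludes.

## 2 The Model

### 2.1 Assumptions

Each product satisfies the following conditions.

1. Demand at price $p$ is $\mu(p)Z$, where $Z\ge0$ has mean one and a density $f$. Unmet demand is lost and leftover units are worthless.
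2. Prices range over $[0,\bar p]$. The function $\mu$ is twice continuously differentiable, non-increasing and positive on $[0,\bar p)$, with $\mu(\bar p)=0$.
3. The riskless revenue $r(p)=p\mu(p)$ is strictly concave. We write $p_\infty$ for its maximizer.

These are the assumptions of Bertsimas and de Boer with the price range made explicit. They consider prices with $p,\mu(p)\ge0$, and a strictly concave $r$ that has a maximum must return to zero at some $\bar p$. Smaller price ranges are covered by the remark after Theorem 1.

### 2.2 Model formulation

Let $\bar F(y)=P(Z>y)$. For $y>0$ define

$$S(y)=E[\min\{y,Z\}]=\int_0^y\bar F(z)\,dz,\qquad \theta(y)=\frac{y\bar F(y)}{S(y)}.$$

The function $S$ is positive and continuously differentiable, and $\theta$ is its elasticity. Since $\bar F$ is non-increasing, $0\le\theta\le1$.

The expected revenue from $x$ units at price $p$ is $R(x,p)=pE[\min\{x,\mu(p)Z\}]$. For $x>0$ and $0<p<\bar p$,

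$$R(x,p)=r(p)S(y),\qquad y=\frac{x}{\mu(p)}=\frac{xp}{r(p)}. \tag{1}$$

Put $R(x)=\max_pR(x,p)$. With resource requirements $\mathbf A$ and capacities $\mathbf c$, the network problem is

$$\max\Big\{\sum_iR_i(x_i)\ :\ \mathbf{Ax}\le\mathbf c,\ \mathbf x\ge\mathbf 0\Big\}. \tag{2}$$

It is a convex optimization problem as soon as every $R_i$ is concave.

For $x>0$, the function $R(x,\cdot)$ is continuous, vanishes at $0$ and $\bar p$, and is positive in between. It therefore has an interior maximizer. By (1), the first-order condition $\partial_p\log R=0$ reads

$$\frac{\theta(y)}{p}+(1-\theta(y))\frac{r'(p)}{r(p)}=0. \tag{3}$$

Since $(1-\theta(y))S(y)=\int_0^yzf(z)\,dz$, this is condition (4) of Bertsimas and de Boer.

### 2.3 Structural results

Log-concave functions are allowed to vanish, with $\log0=-\infty$.

**Lemma 1:** If $g$ is log-concave and integrable on $\mathbb R$, then $\int_{-\infty}^sg$ and $\int_s^\infty g$ are log-concave in $s$.

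**Proof:** Let $G(s)=\int_{-\infty}^sg$. Inside the interval on which $g>0$,

$$\frac{G(s)}{g(s)}=\int_0^\infty\frac{g(s-t)}{g(s)}\,dt$$

is non-decreasing in $s$, because each integrand is. So $(\log G)'=g/G$ is non-increasing there. The continuous function $G$ is zero to the left of this interval and constant to its right, hence it is log-concave. Reflection gives the second claim. ■

**Lemma 2:** If $f$ is log-concave or $Z$ is lognormal, then $\log S(y)$ is a concave function of $\log y$.

**Proof:** In both cases $\bar F(e^s)$ is log-concave in $s$. In the first, $\log\bar F$ is concave by Lemma 1 and non-increasing, and $e^s$ is convex. In the second, Lemma 1 applies to the normal density of $\log Z$. Now apply Lemma 1 to $S(e^s)=\int_{-\infty}^se^u\bar F(e^u)\,du$. The integrand has total integral $E[Z]=1$. ■

**Theorem 1:** Under Assumptions 1–3, suppose that $f$ is log-concave or $Z$ is lognormal. Then:

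(a) For $x>0$ the optimal price $p(x)$ is unique, and is the only solution of (3) in $(0,\bar p)$.

(b) $R(x)$ is concave on $[0,\infty)$.

(c) $p(x)$ is non-increasing.

**Proof:** Fix $x_0>0$ and let $p_0\in(0,\bar p)$ solve (3) at $x_0$. Write $r_0=r(p_0)$, $y_0=x_0/\mu(p_0)$ and $\theta=\theta(y_0)$. By (3), $\theta<1$. Hence

$$H(p)=\theta\,\frac p{p_0}+(1-\theta)\,\frac{r(p)}{r_0}$$

is strictly concave. We have $H(p_0)=1$, and (3) says that $H'(p_0)=0$. So $H(p)<1$ for $p\ne p_0$.

By Lemma 2, $\log S$ lies below its tangent as a function of $\log y$, that is, $S(y)\le S(y_0)(y/y_0)^\theta$. Inserting this in (1) and using the weighted arithmetic-geometric mean inequality gives, for all $x>0$ and $0<p<\bar p$,

$$\frac{R(x,p)}{R(x_0,p_0)}\ \le\ \Big(\frac x{x_0}\Big)^{\theta}\Big(\frac p{p_0}\Big)^{\theta}\Big(\frac{r(p)}{r_0}\Big)^{1-\theta}\ \le\ \Big(\frac x{x_0}\Big)^{\theta}H(p). \tag{4}$$

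Taking $x=x_0$ shows that $p_0$ is the unique optimal price, which proves (a).

Maximizing (4) over $p$ gives

$$R(x)\le R(x_0)\Big(\frac x{x_0}\Big)^\theta\le R(x_0)\Big(1-\theta+\theta\,\frac x{x_0}\Big).$$

The linear bound also holds at $x=0$, where $R=0$. So $R$ has a supporting line from above at every $x_0>0$, which proves (b).

For (c), let $\lambda>1$. By Lemma 2, $S(\lambda y)/S(y)$ is non-increasing in $y$, so $R(\lambda x_0,p)/R(x_0,p)$ is non-increasing in $p$. For $p_0<p<\bar p$ it follows from (a) that

$$\frac{R(\lambda x_0,p)}{R(\lambda x_0,p_0)}\le\frac{R(x_0,p)}{R(x_0,p_0)}<1.$$

Hence $p(\lambda x_0)\le p_0$. ■

**Remark:** The distribution entered only through the log-concavity of $\bar F(e^s)$, which is the increasing generalized failure rate property (Lariviere, 2006). The proof therefore covers that whole class.

It also gives uniqueness, (b) and (c) when prices are confined to a compact interval $I$ on which $r$ is not identically zero, whether or not $\mu$ vanishes on $I$. Take $p_0$ optimal in $I$. The first-order condition becomes $H'(p_0)(p-p_0)\le0$ for $p\in I$. Since $H$ is either strictly concave or equal to $p/p_0$, we again have $H<1$ on $I\setminus\{p_0\}$, and the rest is unchanged.

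Bertsimas and de Boer write (c) as an inequality for the derivative of $p(x)$. For completeness we record where that derivative exists. Let $b\le\infty$ be the upper end of the support of $Z$, and let $x^*=b\mu(p_\infty)$.

**Proposition 1:** Under the hypotheses of Theorem 1, $p(x)$ is continuously differentiable with $p'(x)\le0$ on $(0,x^*)$, and $p(x)=p_\infty$ for $x\ge x^*$.

**Proof:** The proof is in the appendix. ■

**Example:** Differentiability can fail at $x^*$. Take the example of Bertsimas and de Boer, with $Z$ uniform on $(0,2)$ and $\mu(p)=\alpha-\beta p$, so that $x^*=\alpha$. For $y\le2$ we have $1-\theta(y)=y/(4-y)$, and (3) reduces to $\alpha y=4\mu(p)$. Therefore

$$p(x)=\frac\alpha\beta-\frac{\sqrt{\alpha\min\{x,\alpha\}}}{2\beta}.$$

The slope jumps from $-1/(4\beta)$ to $0$ at $x^*$. This one point must thus be excluded from the smoothness claim in their Theorem 1.

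## 3 Some theoretical bounds

We turn to the multi-period model. Let $k$ run over the finitely many product-period pairs. Demand is $\mu_k(p)Z_k$, where $\mu_k$ satisfies Assumptions 2 and 3, and $Z_k\ge0$ has mean one and standard deviation $\sigma_k<\infty$. The joint distribution of the $Z_k$ is otherwise arbitrary. A unit sold uses the resource vector $\mathbf a_k\ge\mathbf0$, and the total supply is $\mathbf c\ge\mathbf0$.

Any policy produces random prices $P_k$ and sales $Q_k$ that satisfy

$$0\le Q_k\le\mu_k(P_k)Z_k,\qquad\sum_k\mathbf a_kQ_k\le\mathbf c. \tag{5}$$

A static policy fixes prices $p_k$ and allocations $x_k\ge0$ with $\sum_k\mathbf a_kx_k\le\mathbf c$ in advance, and sells $\min\{x_k,\mu_k(p_k)Z_k\}$. A dynamic policy may revise them as demand is observed. Let $J^*_{static}$ and $J^*_{dynamic}$ be the respective optimal expected revenues.

Let $\mathcal P$ be the set of price vectors with $\sum_k\mathbf a_k\mu_k(p_k)\le\mathbf c$, and put

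$$J_{UB}=\max_{\mathcal P}\sum_kr_k(p_k),\qquad J_{LB}=\max_{\mathcal P}\sum_k\Big(1-\frac{\sigma_k}2\Big)r_k(p_k).$$

**Theorem 2:** Under the assumptions of this section, with $\sigma=\max_k\sigma_k$,

$$\Big(1-\frac\sigma2\Big)J_{UB}\le J_{LB}\le J^*_{static}\le J^*_{dynamic}\le J_{UB}.$$

In particular, $J_{LB}$, $J^*_{static}$ and $J^*_{dynamic}$ all tend to $J_{UB}$ as $\sigma\to0$.

**Proof:** The proof is in the appendix. ■

This contains Theorem 7 of Bertsimas and de Boer, and does not use their hypothesis that the $\mu_k$ are convex. The lower bound comes from the same static policy as theirs. The upper bound replaces their Theorems 4–6.

## 4 Conclusions

With multiplicative log-concave or lognormal noise, expected sales lie below each of their tangent power functions. When riskless revenue is strictly concave, this bound separates price from production level and yields a supporting line for the optimal revenue. The convexity of the network problem (2) follows. We have not addressed the concavity of the multi-period value functions, which Bertsimas and de Boer leave open in their Section 3.3.

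## APPENDIX

**Proof of Proposition 1:** Multiplying (3) by $r(p)$ gives

$$\Psi(x,p):=\theta(y)\mu(p)+(1-\theta(y))r'(p)=0,\qquad y=x/\mu(p).$$

If $x\ge x^*$, then $p_\infty$ solves this equation, since $r'(p_\infty)=0$ and $\theta$ vanishes on $[b,\infty)$. Theorem 1(a) gives $p(x)=p_\infty$.

Now let $x<x^*$ and $p=p(x)$. We know that $\theta(y)<1$. Also $\theta(y)>0$, since otherwise $r'(p)=0$ and $y\ge b$, which would give $x\ge x^*$. Hence $0<\bar F(y)<1$. So $y$ is interior to the support of $Z$, where $f$ is continuous. Thus $\theta$ is continuously differentiable near $y$, and $\theta'\le0$ by Lemma 2.

From $\Psi=0$ we get $r'(p)<0$, and therefore $p\mu'=r'-\mu<0$. Consequently

$$\Psi_x=\theta'(y)\frac{\mu-r'}{\mu}\le0,\qquad\Psi_p=\theta'(y)(\mu-r')\frac{-x\mu'}{\mu^2}+\theta\mu'+(1-\theta)r''<0.$$

By the implicit function theorem and Theorem 1(a), $p(\cdot)$ is continuously differentiable near $x$, with $p'=-\Psi_x/\Psi_p\le0$. ■

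**Proof of Theorem 2:** For the first inequality, evaluate the objective of $J_{LB}$ at a maximizer for $J_{UB}$.

For the second, take prices in $\mathcal P$ and allocate $x_k=\mu_k(p_k)$. Pair $k$ then earns $r_k(p_k)E[\min\{1,Z_k\}]$, and

$$E[\min\{1,Z_k\}]=1-\tfrac12E|Z_k-1|\ge1-\tfrac12\sigma_k.$$

The third inequality holds because static policies are among the dynamic ones.

For the last, take any policy, fix $k$ and drop the index. Let $V=E[PQ]$. We claim that some deterministic price $p$ satisfies

$$r(p)=V,\qquad\mu(p)\le E[Q]. \tag{6}$$

If $V=0$, take $p=\bar p$. Otherwise the weight $PQ/V$ defines a probability measure, under which $0<P<\bar p$ by (5). Let $\tilde p$ be the mean of $P$ under this measure. The functions $1/r(p)$ and $1/p$ are convex on $(0,\bar p)$, so Jensen's inequality and (5) give

$$\frac V{r(\tilde p)}\le E\Big[\frac Q{\mu(P)};\,PQ>0\Big]\le E[Z]=1,\qquad\frac V{\tilde p}\le E[Q].$$

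Since $r(\tilde p)\ge V>0=r(\bar p)$, there is a $p\ge\tilde p$ with $r(p)=V$. Then $\mu(p)=V/p\le V/\tilde p\le E[Q]$, which proves (6).

Choose such a price $p_k$ for every $k$. By (5) and (6), $\sum_k\mathbf a_k\mu_k(p_k)\le\sum_k\mathbf a_kE[Q_k]\le\mathbf c$, so these prices lie in $\mathcal P$. The expected revenue of the policy equals $\sum_kr_k(p_k)$ and is therefore at most $J_{UB}$. The limits follow because $J_{UB}$ does not depend on the noise. ■
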